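\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Impulses can improve controllability]{How non-instantaneous impulses can improve the approximate controllability of fractional evolution equations in Banach spaces}
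\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, Caputo derivative, Kalman rank condition}
\subjclass[2020]{93B05, 34K37, 34K45, 35R11}

\begin{abstract}
We study Caputo evolution equations of order $\frac12<\alpha<1$ in separable reflexive Banach spaces, with a bounded compact semigroup, a bounded continuous delay term, and $m$ continuous impulses of positive duration. The derivative retains its whole memory from time zero, the impulse intervals included. If the linear system without impulses is approximately controllable, we show that a control acting on an arbitrarily short interval before the first impulse approximately steers all pre-impulse states and the final state at once. This holds even when every impulse sets the state to zero. For $\alpha=p/q$ in lowest terms and controls on the whole time interval, we show that the pre-impulse states and a terminal segment of the trajectory, starting after the last impulse has ended, can be approximately prescribed if and only if a Kalman condition with $(m+1)q$ blocks holds. Thus each impulse adds $q$ blocks, although it contains no control. For a cascade of $n$ fractional heat equations, the least number of impulses that gives this property is $\lceil n/q\rceil-1$.
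\end{abstract}
\maketitle

\section{Introduction}

A non-instantaneous impulse, in the sense of Hern\'andez and O'Regan \cite{HO}, suspends an evolution law for a positive time and prescribes the state meanwhile. The simplest one holds the state at zero. For a first order equation without delay, it destroys everything that a control has achieved earlier. For a fractional equation the outcome is less clear. One may either restart the derivative after each impulse or keep its lower limit at zero (see the survey \cite{AHO}), and in the second case the earlier motion still enters the equation.

Approximate controllability of semilinear systems is commonly deduced from that of the linear part by a fixed point argument, cf. \cite{Ma,Na,Se}. For linear fractional diffusion we refer to \cite{FY}. Arora, Mohan and Dabas \cite{AMD} studied fractional systems in Banach spaces with state-dependent delay, non-instantaneous impulses and lower limit zero. There the impulses are bounded, completely continuous perturbations, and the target is reached by the part of the control that acts after the last impulse. In other works, such as \cite{AM}, the impulses carry additional controls.

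The memory of a fractional derivative is known to be useful in other problems. Bucur \cite{Bu} showed that a suitable past makes a Caputo-stationary function approximate any given smooth function locally. Janno and Kian \cite{JK} recovered separated sources in fractional diffusion from later observations, using the branch point of the Laplace transform. For irrational orders, Janno \cite{Ja} recovered general space and time dependent sources by continuing the transform to infinitely many branches. This is the work closest to ours in method. It involves no impulses, and at a rational order only finitely many branches are available.

These facts suggest a question that, as far as we know, has not been considered. \emph{Does an impulse which erases the state reduce what a control can do, or can it even help?} We answer it for the system of \cite{AMD},
\begin{equation}\label{sys}
\left\{\begin{aligned}
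{}^C\mathrm{D}^{\alpha}_{0,t}x(t)&=\A x(t)+\B u(t)+f(t,x_{\rho(t,x_t)}),&&t\in J_k:=(\tau_k,t_{k+1}],\ 0\le k\le m,\\
x(t)&=h_k(t,x(t_k)),&&t\in(t_k,\tau_k],\ 1\le k\le m,\\
x_0&=\psi\in\mathfrak{B},
\end{aligned}\right.
\end{equation}
where
\begin{itemize}
\item $\frac12<\alpha<1$, $J=[0,T]$ and $0=\tau_0<t_1<\tau_1<\dots<t_m<\tau_m<t_{m+1}=T$,
\item $\A$ generates a bounded compact $\mathrm{C}_0$-semigroup $\mathcal{T}(t)$ on a separable reflexive Banach space $\X$,
\item $\B\in\mathcal{L}(\UU,\X)$ and $u\in\mathrm{L}^2(J;\UU)$, with $\UU$ a separable Hilbert space,
\item $x_t(\theta)=x(t+\theta)$ for $\theta\le0$, the delay term is bounded and continuous in the sense of Assumption \ref{ass}, and the $h_k$ are continuous.
\end{itemize}
We take the first equation literally, so the derivative remembers all of $[0,t]$. The resulting notion of mild solution differs from the formula adopted in \cite{AMD}, for the reason given in Remark \ref{rem:sol}. All our results refer to this notion.

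Our first result says that nothing is lost. If the linear system without impulses is approximately controllable, then controls supported in any one subinterval of $(0,t_1)$ approximately steer $(x(t_1),\dots,x(t_m),x(T))$. No boundedness or compactness of the $h_k$ is needed.

Our main result measures what is gained. For a delay system it is natural to prescribe a terminal segment $x|_{[\sigma,T]}$, $\tau_m<\sigma<T$, in place of $x(T)$. Let $\alpha=p/q$ in lowest terms, and let the control act on all of $J$. We prove that $(x(t_1),\dots,x(t_m),x|_{[\sigma,T]})$ can be approximately prescribed if and only if
\begin{equation}\label{crit}
\sum_{j=1}^{(m+1)q}(\mathrm{I}-\A)^{-j}\B\UU\quad\text{is dense in }\X.
\end{equation}
For $\X=\mathbb{R}^n$ this reads $\operatorname{rank}[\B,\A\B,\dots,\A^{(m+1)q-1}\B]=n$. Only the number of impulses matters, and not their positions, lengths or values. The factor $q$ comes from the branches of $z^\alpha$. The factor $m+1$ is the point of this work. It comes from a uniqueness property across an impulse interval (Lemma \ref{key}), which yields one more power of the resolvent for each impulse.

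Section \ref{pre} contains the notion of solution and the assumptions. Section \ref{lin} treats the linear problem (Theorems \ref{window} and \ref{rank}). There we also show that, for an approximately controllable linear system with zero impulses, any given segment is reached to a given accuracy once there are enough impulses (Theorem \ref{many}). Section \ref{semi} transfers the first two results to \eqref{sys} (Theorem \ref{main}), and Section \ref{app} applies them to heat equations.

\section{Preliminaries}\label{pre}

We write $I_a^\beta$ for the fractional integral of order $\beta$ with lower limit $a$, and
\[
{}^L\mathrm{D}^\alpha_{a,t}x=\frac{\mathrm{d}}{\mathrm{d}t}I_a^{1-\alpha}x,\qquad {}^C\mathrm{D}^\alpha_{0,t}x={}^L\mathrm{D}^\alpha_{0,t}(x-x(0)).
\]
A hat denotes the Laplace transform and $*$ the convolution on $[0,\infty)$. Throughout, $\|\mathcal{T}(t)\|\le M$ for $t\geq0$, and $\mathcal{T}(t)$ is compact for $t>0$. Hence $R(w)=(w\mathrm{I}-\A)^{-1}$ satisfies $\|R(w)\|\le M/\re w$ for $\re w>0$. With the Wright probability density $\mathrm{M}_\alpha$, put
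\[
\mathcal{T}_\alpha(t)=\int_0^\infty \mathrm{M}_\alpha(r)\mathcal{T}(t^\alpha r)\dd r,\qquad
P(t)=\alpha t^{\alpha-1}\int_0^\infty r\,\mathrm{M}_\alpha(r)\mathcal{T}(t^\alpha r)\dd r .
\]
It is known \cite{ZJ} that $\mathcal{T}_\alpha$ is strongly continuous on $[0,\infty)$, that $\|P(t)\|\le Mt^{\alpha-1}/\Gamma(\alpha)$, and that the Laplace transforms of $\mathcal{T}_\alpha$ and $P$ are $z^{\alpha-1}R(z^\alpha)$ and $R(z^\alpha)$. Let $P_j=P*\dots*P$, with $j$ factors.

\begin{lem}\label{ker}
\textup{(i)} There is $\vartheta>0$ such that each $P_j$ extends to an $\mathcal{L}(\X)$-valued holomorphic function on $|\arg t|<\vartheta$, with $\|P_j(t)\|=O(|t|^{j\alpha-1})$ there.

\textup{(ii) (\cite[Lemma 3.2]{AMD})} The map $F\mapsto\int_a^{\,\cdot}P(\cdot-s)F(s)\dd s$ is compact from $\mathrm{L}^2(a,b;\X)$ into $\mathrm{C}([a,b];\X)$.
\end{lem}
\begin{proof}[Proof of \textup{(i)}]
Choose $\vartheta>0$ with $\alpha(\frac\pi2+2\vartheta)<\frac\pi2$. Then $\widehat{P_j}(z)=R(z^\alpha)^j$ is holomorphic and $O(|z|^{-j\alpha})$ for $|\arg z|\le\frac\pi2+2\vartheta$. Take the inversion integral over the rays $\arg z=\pm(\frac\pi2+2\vartheta)$, $|z|\ge1/|t|$, joined by a circular arc. It converges locally uniformly for $|\arg t|<\vartheta$, and scaling $z$ by $|t|$ gives the bound.
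\end{proof}

Let $\mathrm{PC}(J;\X)$ be the space of functions that are continuous on $[0,t_1]$ and on each $(t_k,t_{k+1}]$ and have right limits at the $t_k$, with the supremum norm. Set
\[
\kappa(t)=\frac{\alpha t^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad \omega(t)=\int_t^\infty\kappa(r)\dd r=\frac{t^{-\alpha}}{\Gamma(1-\alpha)} .
\]
Splitting the integral in ${}^C\mathrm{D}^\alpha_{0,t}x$ at $\tau_k$ gives, for $t>\tau_k$,
\[
{}^C\mathrm{D}^\alpha_{0,t}x(t)={}^L\mathrm{D}^\alpha_{\tau_k,t}x(t)-(\mathcal{M}_kx)(t),\qquad
(\mathcal{M}_kx)(t):=\int_{-\infty}^{\tau_k}\kappa(t-r)\,x(\max\{r,0\})\dd r .
\]
Thus on $J_k$ the equation ${}^C\mathrm{D}^\alpha_{0,t}x=\A x+F$ is a Riemann--Liouville equation with source $F+\mathcal{M}_kx$. Its initial value $I_{\tau_k}^{1-\alpha}x(\tau_k^+)$ is zero because $x$ is bounded. The variation of constants formula is therefore
\begin{equation}\label{mild}
x(t)=\int_{\tau_k}^tP(t-s)\big[F(s)+(\mathcal{M}_kx)(s)\big]\dd s,\qquad t\in J_k,\ 0\le k\le m.
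\end{equation}
Since $P*\omega=\mathcal{T}_\alpha$, for $k=0$ this is the usual expression $\mathcal{T}_\alpha(t)x(0)+(P*F)(t)$.

\begin{Def}[Mild solution]
A function $x\in\mathrm{PC}(J;\X)$ with $x(0)=\psi(0)$, extended by $\psi$ to negative times, is a \emph{mild solution} of \eqref{sys} if $x(t)=h_k(t,x(t_k))$ on each $(t_k,\tau_k]$ and \eqref{mild} holds with $F(s)=\B u(s)+f(s,x_{\rho(s,x_s)})$.
\end{Def}

\begin{rem}\label{rem:sol}
In \cite[Definition 2.6]{AMD} the solution on $J_k$ is defined as
\[
\mathcal{T}_\alpha(t-\tau_k)x(\tau_k)+(P*F)(t)-(P*F)(\tau_k).
\]
This function need not satisfy \eqref{sys}. Take $\X=\mathbb{R}$, $\A=0$, $F=0$, $\psi=0$, $m=1$ and $h_1(t,x)=t-t_1$. The formula gives an absolutely continuous function which is constant on $J_1$. Its Caputo derivative on $J_1$ is $\int_{t_1}^{\tau_1}\omega(t-s)\dd s>0$, whereas \eqref{sys} requires zero. Related objections for instantaneous impulses were raised by Webb \cite{We}.
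\end{rem}

\begin{lem}\label{sol}
Let $\zeta\in\X$, $F\in\mathrm{L}^2(J;\X)$ and $\bar h_k\in\mathrm{C}([t_k,\tau_k];\X)$, $1\le k\le m$. There is a unique $x=S(\zeta,F,\bar h)\in\mathrm{PC}(J;\X)$ satisfying \eqref{mild}, $x(0)=\zeta$ and $x=\bar h_k$ on $(t_k,\tau_k]$. The operator $S$ is linear and bounded, and $S_0F:=S(0,F,0)$ defines a compact operator.
\end{lem}
\begin{proof}
The formula \eqref{mild} determines $x$ on $J_k$ from $x|_{[0,\tau_k]}$. The function $\mathcal{M}_kx$ is continuous on $J_k$ and $\|(\mathcal{M}_kx)(s)\|\le\omega(s-\tau_k)\sup_{[0,\tau_k]}\|x\|$. Hence its contribution to \eqref{mild} is continuous on $J_k$ and bounded by $M\sup_{[0,\tau_k]}\|x\|$. By left continuity at $\tau_k$, we have $(\mathcal{M}_kx)(s)=\omega(s-\tau_k)(x(\tau_k)+o(1))$ as $s\downarrow\tau_k$. Together with $P*\omega=\mathcal{T}_\alpha$, this gives $x(\tau_k^+)=x(\tau_k)$. Finally, $S_0F$ is a bounded linear function of the $m+1$ convolutions $\int_{\tau_k}^{\,\cdot}P(\cdot-s)F(s)\dd s$, so $S_0$ is compact by Lemma \ref{ker}(ii).
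\end{proof}

\subsection{Phase space}
Fix $\psi$ and let $\mathrm{E}=\{x\in\mathrm{PC}(J;\X):x(0)=\psi(0)\}$, its elements being extended by $\psi$. The phase space $\mathfrak{B}$ and the delay $\rho:J\times\mathfrak{B}\to(-\infty,T]$ enter our arguments only through
\[
\mathcal{F}(x)(t)=f(t,x_{\rho(t,x_t)}),\qquad x\in\mathrm{E}.
\]
We shall need $\mathcal{F}:\mathrm{E}\to\mathrm{L}^2(J;\X)$ to be continuous with bounded range. By dominated convergence, the following conditions suffice: $\rho$ is continuous, $f$ is a Carath\'eodory function dominated by an element of $\mathrm{L}^2(J)$, and, for $x,y\in\mathrm{E}$, the map $r\mapsto x_r\in\mathfrak{B}$ is continuous on $(-\infty,T]$ and $\|x_r-y_r\|_{\mathfrak{B}}\le C\|x-y\|_{\mathrm{PC}}$.

\subsection{Resolvent operator and assumptions}
\begin{Ass}\label{ass}
We use the following conditions, of which (H1) is always in force.
\begin{itemize}
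\item[(H0)] If $x^*\in\X^*$ and $\B^*P(t)^*x^*=0$ for $0<t<T$, then $x^*=0$.
\item[(H1)] The semigroup $\mathcal{T}(t)$ is bounded, and compact for $t>0$.
\item[(H2)] The map $\mathcal{F}:\mathrm{E}\to\mathrm{L}^2(J;\X)$ is continuous and has bounded range.
\item[(H3)] Each $h_k:[t_k,\tau_k]\times\X\to\X$ is continuous.
\end{itemize}
\end{Ass}
By the Hahn--Banach theorem, (H0) says that ${}^C\mathrm{D}^\alpha_{0,t}x=\A x+\B u$, without impulses, is approximately controllable at time $T$ (cf. \cite[Remark 3.5]{AMD}).

\begin{Def}
For $\sigma\in(\tau_m,T]$, put $\Y_\sigma=\X^m\times\mathrm{C}([\sigma,T];\X)$ and
\[
\Lambda_\sigma x=\big(x(t_1),\dots,x(t_m),x|_{[\sigma,T]}\big)\in\Y_\sigma.
\]
Let $\OO\subset(0,T)$ be a nonempty open interval. The system is \emph{$(\OO,\sigma)$-controllable} if the elements $\Lambda_\sigma x$ are dense in $\Y_\sigma$, as $x$ runs over all mild solutions whose control vanishes outside $\OO$.
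\end{Def}
For $\sigma=T$ the last component is $x(T)$. Uniqueness of mild solutions is neither assumed nor asserted. The Kalman spaces that we need are
\[
\K_i^l=\sum_{j=i}^lR(1)^j\B\UU,\qquad 1\le i\le l.
\]

In the rest of this section and in Section \ref{lin}, real spaces are replaced by their complexifications. This does not affect (H0) or the density of a linear subspace. All duality pairings are bilinear. The resolvent of $\A$ is compact \cite[Chapter 2, Theorem 3.3]{Pa}. Hence the resolvent set $\Omega$ is the complement of a closed discrete set, and the functions
\[
C_j(w)=\B^*(R(w)^*)^j\in\mathcal{L}(\X^*,\UU^*),\qquad j\ge1,
\]
are meromorphic in $\mathbb{C}$ and satisfy $C_j'=-jC_{j+1}$.

\begin{lem}\label{uniq}
\textup{(i)} Assume \textup{(H0)}, and let $j\ge1$. If the zeros of $C_j(\cdot)x^*$ accumulate in $\Omega$, then $x^*=0$.

\textup{(ii)} If some $\K_i^l$ is dense in $\X$, then \textup{(H0)} holds.
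\end{lem}
\begin{proof}
(i) Since $\Omega$ is connected, $C_j(\cdot)x^*\equiv0$. Hence $C_1(\cdot)x^*$ is a polynomial. It tends to zero as $w\to+\infty$, so it vanishes. As $C_1(z^\alpha)x^*$ is the Laplace transform of $\B^*P(\cdot)^*x^*$, (H0) gives $x^*=0$.

(ii) If $\B^*P(t)^*x^*=0$ on $(0,T)$, the same holds on $(0,\infty)$ by analyticity. Then $C_1(\cdot)x^*\equiv0$, so $C_j(1)x^*=0$ for all $j$, and $x^*$ annihilates $\K_i^l$.
\end{proof}

Let $\mathbb{S}$ be the Riemann surface of the logarithm and $\mathbb{G}=\{e^{2\pi\ii k\alpha}:k\in\mathbb{Z}\}$. The group $\mathbb{G}$ consists of the $q$-th roots of unity if $\alpha=p/q$ in lowest terms, and it is dense in the unit circle otherwise. The next lemma is the continuation device of \cite{Ja,JK}.

\begin{lem}\label{branch}
Let $E_1,E_2:\mathbb{C}\to\X^*$ and $E_3:\mathbb{C}\to\UU^*$ be entire. If
\[
C_j(\eta z^\alpha)\big[E_1(z)+\eta z^\alpha E_2(z)\big]=E_3(z)
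\]
holds for one $\eta\in\mathbb{G}$ on a nonempty open subset of $\mathbb{S}$, then it holds for all $\eta\in\mathbb{G}$ and all $z\in\mathbb{S}$ with $\eta z^\alpha\in\Omega$.
\end{lem}
\begin{proof}
Both sides are meromorphic functions of $\log z\in\mathbb{C}$, so they agree identically. Adding $2\pi\ii k$ to $\log z$ fixes the $E_l(z)$ and multiplies $z^\alpha$ by $e^{2\pi\ii k\alpha}$.
\end{proof}

\section{Linear Control Problem}\label{lin}

In this section every impulse erases the state:
\begin{equation}\label{linsys}
{}^C\mathrm{D}^\alpha_{0,t}x=\A x+\B u\ \text{ on }\bigcup_{k=0}^mJ_k,\qquad x=0\ \text{ on }\{0\}\cup\bigcup_{k=1}^m(t_k,\tau_k].
\end{equation}
Its solution is $S_0\B u$. It is $(\OO,\sigma)$-controllable exactly when the operator
\[
L_\OO=\Lambda_\sigma S_0\B:\mathrm{L}^2(\OO;\UU)\to\Y_\sigma
\]
has dense range. We describe the annihilator of this range in the reversed time $s=T-t$. Put $d_0=T-\sigma$, $c_{m+1}=T$, and $c_i=T-\tau_{m+1-i}$, $d_i=T-t_{m+1-i}$ for $1\le i\le m$. Then
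\[
0\le d_0<c_1<d_1<\dots<c_m<d_m<c_{m+1}=T,
\]
and the impulses occupy the intervals $[c_i,d_i)$. A functional $\ell\in\Y_\sigma^*$ is given by $\xi_1,\dots,\xi_m\in\X^*$ and an $\X^*$-valued measure $g$ of bounded variation on $[0,d_0]$, through
\[
\ell(\Lambda_\sigma x)=\sum_{i=1}^m\langle x(T-d_i),\xi_i\rangle+\int_{[0,d_0]}\langle x(T-s),\mathrm{d}g(s)\rangle .
\]
Write $Q_j(t)=P_j(t)^*$ and $Q=Q_1$. Set $\varphi_0=0$, $N_0=g$, $y_0=Q*g$, and for $1\le i\le m$ define
\begin{equation}\label{adj}
\varphi_i=\chi_{(0,c_i)}y_{i-1},\qquad N_i=\chi_{(d_i,\infty)}(\kappa*\varphi_i)+\xi_i\delta_{d_i},\qquad y_i=\varphi_i+Q*N_i .
\end{equation}
The singularity of $\kappa$ is never met, because $c_i<d_i$. Each $N_i$ is a finite measure and each $y_i$ is locally integrable. Moreover, $y_m=y_i$ on $(0,c_{i+1})$, and $y_m=0$ on every $(c_i,d_i)$.

\begin{lem}\label{dual}
For $F\in\mathrm{L}^2(J;\X)$ we have $\ell(\Lambda_\sigma S_0F)=\int_0^T\langle F(t),y_m(T-t)\rangle\dd t$. In particular, $\ell\circ L_\OO=0$ if and only if $\B^*y_m=0$ a.e. on $T-\OO$.
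\end{lem}
\begin{proof}
Let $x=S_0F$ and $\check y(t)=y_m(T-t)$. Let $\mu$ be the measure on $\bigcup_kJ_k$ that represents $\ell\circ\Lambda_\sigma$. For $t\in J_k$, put
\[
a(t)=(\mathcal{M}_kx)(t)=\sum_{l<k}\int_{J_l}\kappa(t-r)x(r)\dd r,\qquad b(t)=\sum_{l>k}\int_{J_l}\kappa(r-t)\check y(r)\dd r.
\]
Both functions are bounded. In the original time, \eqref{adj} reads
\[
\check y(t)=\int_{(t,t_{k+1}]}P(r-t)^*\big[\mathrm{d}\mu(r)+b(r)\dd r\big]\quad\text{for a.e. }t\in J_k.
\]
By \eqref{mild} and Fubini's theorem,
\[
\int_{J_k}\langle F+a,\check y\rangle\dd t=\int_{J_k}\langle x,\mathrm{d}\mu\rangle+\int_{J_k}\langle x,b\rangle\dd t .
\]
Sum over $k$. The terms containing $a$ and $b$ cancel, again by Fubini's theorem.
\end{proof}

The following lemma carries information across an impulse interval. Its proof depends on that interval having positive length.

\begin{lem}\label{key}
Let $0<c<d$, $\varphi\in\mathrm{L}^1(0,c;\X^*)$, $\xi\in\X^*$ and $N=\chi_{(d,\infty)}(\kappa*\varphi)+\xi\delta_d$. For each $j\ge1$:
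\begin{itemize}
\item[(i)] $Q_j*N$ is real analytic on $(d,\infty)$;
\item[(ii)] if $\B^*Q_j*N=0$ on $(0,\infty)$, then $\B^*Q_j*\varphi=0$ on $(0,\infty)$.
\end{itemize}
\end{lem}
\begin{proof}
The function $\Phi(t)=\int_0^c\kappa(t+d-r)\varphi(r)\dd r$ is holomorphic off $(-\infty,c-d]$, and it is bounded on every sector $|\arg t|\le\pi-\varepsilon$. Since
\[
(Q_j*N)(d+t)=Q_j(t)\xi+t\int_0^1Q_j(tr)\Phi(t-tr)\dd r,
\]
assertion (i) follows from Lemma \ref{ker}. We prove (ii) in three steps.

\smallskip\noindent\textbf{Step (1):} \emph{An identity on another branch.}
For $\re z>0$ we have $z^\alpha=\int_0^\infty(1-e^{-zt})\kappa(t)\dd t$. Hence
\begin{equation}\label{Nhat}
\widehat N(z)=E(z)-z^\alpha\widehat\varphi(z),
\end{equation}
where $\widehat\varphi$ and
\[
E(z)=e^{-dz}\xi+\int_0^ce^{-zr}\Big[\omega(d-r)+\int_0^{d-r}(1-e^{-zt})\kappa(t)\dd t\Big]\varphi(r)\dd r
\]
are entire. We extend $\widehat N$ to $\mathbb{S}$ by \eqref{Nhat}. By hypothesis $C_j(z^\alpha)\widehat N(z)=0$ for $|\arg z|<\frac\pi2$. Lemma \ref{branch} gives $C_j(\eta z^\alpha)[E(z)-\eta z^\alpha\widehat\varphi(z)]=0$ for $\eta\in\mathbb{G}$, that is,
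\begin{equation}\label{cross}
(\eta-1)z^\alpha C_j(\eta z^\alpha)\widehat\varphi(z)=C_j(\eta z^\alpha)\widehat N(z).
\end{equation}

\smallskip\noindent\textbf{Step (2):} \emph{Bounds on a half-plane.}
A rational number in $(\frac12,1)$ has denominator at least $3$. So in all cases there is $\beta\in(0,\frac{2\pi}3]$ with $\eta:=e^{-\ii\beta}\in\mathbb{G}$. Put $\theta=2\beta/(1+\alpha)$, which lies in $(0,\pi)$, and
\[
\Pi=\big\{z\in\mathbb{S}:|\arg z-\theta|<\tfrac\pi2,\ \re(e^{-\ii\theta}z)\ge1\big\}.
\]
On $\Pi$ we have $|z|\ge1$ and
\[
|\alpha\arg z-\beta|\le\frac{\alpha\pi}2+\frac{(1-\alpha)\theta}2<\frac\pi2 .
\]
Thus $\re(\eta z^\alpha)$ has a positive lower bound on $\Pi$, and $C_j(\eta z^\alpha)$ is holomorphic and bounded there. Next, for $|\arg z|<\frac\pi2$ we have $e^{dz}\widehat N(z)=\xi+\int_0^\infty e^{-zt}\Phi(t)\dd t$. Turning the ray of integration continuously to $\arg t=-\theta$, we obtain the continuation
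\[
e^{dz}\widehat N(z)=\xi+e^{-\ii\theta}\int_0^\infty \exp(-ze^{-\ii\theta}r)\,\Phi(e^{-\ii\theta}r)\dd r,\qquad z\in\Pi .
\]
Therefore $e^{dz}\widehat N(z)$ is bounded on $\Pi$.

\smallskip\noindent\textbf{Step (3):} \emph{Decay along the boundary.}
Let $G(z)=e^{(c+d)z/2}C_j(\eta z^\alpha)\widehat\varphi(z)$ for $z\in\Pi$. Where $\re z\le0$, we use $\|\widehat\varphi(z)\|\le e^{-c\re z}\|\varphi\|_{\mathrm{L}^1}$. Where $\re z\ge0$, we use \eqref{cross} and $\|\widehat N(z)\|\le Ce^{-d\re z}$. The two estimates give
\[
\|G(z)\|\le C\exp\Big(-\frac{d-c}2|\re z|\Big),\qquad z\in\Pi.
\]
On the boundary line $z=e^{\ii\theta}(1+\ii r)$, $r\in\mathbb{R}$, we have $\re z=\cos\theta-r\sin\theta$ with $\sin\theta>0$. So $G$ is bounded on $\Pi$ and decays exponentially along $\partial\Pi$.

Recall that a bounded holomorphic function $\gamma\not\equiv0$ on a half-plane, continuous up to the boundary, satisfies $\int(1+r^2)^{-1}\log|\gamma|\dd r>-\infty$ along the boundary line \cite[Chapter II]{Ga}. Applying this to $\langle v,G(\cdot)\rangle$, $v\in\UU$, we find $G\equiv0$. By Lemma \ref{branch}, $C_j(z^\alpha)\widehat\varphi(z)=0$ for $|\arg z|<\frac\pi2$, which is (ii).
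\end{proof}

We now cross the impulses one after another.

\begin{lem}\label{prop}
Let $m\ge1$, and suppose that $\B^*y_m=0$ on a nonempty open subinterval of $(d_m,T)$. Then, for $\re z>0$,
\begin{align}
C_j(z^\alpha)\widehat g(z)&=0,\qquad 2\le j\le m+1,\label{powers}\\
C_{m+1-i}(z^\alpha)\widehat{N_i}(z)&=0,\qquad 1\le i\le m.\label{Ni}
\end{align}
If in addition \textup{(H0)} holds and $g=0$, then $\ell=0$.
\end{lem}
\begin{proof}
By Lemmas \ref{ker} and \ref{key}(i), $Q_j*N_i$ is analytic on $(d_i,\infty)$ for $0\le i\le m$, and $Q_j*\varphi_i$ is analytic on $(c_i,\infty)$ for $1\le i\le m$. For $1\le i\le m$ and $j\ge1$, we claim the following implications between identities on $(0,\infty)$:
\begin{align}
\B^*Q_j*N_i=0&\ \Longrightarrow\ \B^*Q_j*\varphi_i=0,\label{I}\\
\B^*Q_j*\varphi_i=0&\ \Longrightarrow\ \B^*Q_j*\varphi_{i-1}=0\ \text{ and }\ \B^*Q_{j+1}*N_{i-1}=0.\label{II}
\end{align}
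The first is Lemma \ref{key}(ii). For the second, $\varphi_i=\varphi_{i-1}+Q*N_{i-1}$ on $(0,c_i)$, so
\[
\B^*Q_j*\varphi_{i-1}+\B^*Q_{j+1}*N_{i-1}=0\quad\text{on }(0,c_i).
\]
If $i=1$, the first term is zero by definition. If $i\ge2$, the second term vanishes on $(0,d_{i-1})$, and hence so does the first. Since $c_{i-1}<d_{i-1}$, the first term then vanishes everywhere by analyticity. In both cases the second term is zero on $(0,c_i)$. Since $d_{i-1}<c_i$, it is zero everywhere. This proves \eqref{II}.

On $(d_m,\infty)$ we have $y_m=Q*N_m$, and $Q*N_m=0$ on $(0,d_m)$. The hypothesis and analyticity thus give $\B^*Q*N_m=0$. Descending induction on $i$ with \eqref{I} and \eqref{II} yields
\[
\B^*Q_{m+1-i}*N_i=0,\qquad \B^*Q_j*\varphi_i=0\quad(1\le j\le m+1-i),
\]
for $1\le i\le m$. One more use of \eqref{II}, with $i=1$, gives $\B^*Q_j*g=0$ for $2\le j\le m+1$. Taking Laplace transforms proves \eqref{powers} and \eqref{Ni}.

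Finally, assume (H0) and $g=0$, so that $y_0=0$. If $y_{i-1}=0$, then $N_i=\xi_i\delta_{d_i}$. By \eqref{Ni} and Lemma \ref{uniq}(i), $\xi_i=0$, and so $y_i=0$. By induction $\ell=0$.
\end{proof}

Call $z>0$ \emph{regular} if the circle $|w|=z^\alpha$ lies in $\Omega$. All but countably many $z>0$ are regular. Since $\widehat g$ is entire, $g=0$ whenever $\widehat g$ vanishes at all regular points.

\begin{theorem}[Control through the impulses]\label{window}
Assume \textup{(H1)}. Let $m\ge1$, and let $\OO\subset(0,t_1)$ be a nonempty open interval. Then \eqref{linsys} is $(\OO,T)$-controllable if and only if \textup{(H0)} holds. If $\alpha$ is irrational, the same is true of $(\OO,\sigma)$-controllability for each $\sigma\in(\tau_m,T]$.
\end{theorem}
\begin{proof}
If $x^*\ne0$ violates (H0), it annihilates $x(t_1)=(P*\B u)(t_1)$ for every $u$. Conversely, assume (H0) and let $\ell\circ L_\OO=0$. By Lemmas \ref{dual} and \ref{prop}, $C_2(z^\alpha)\widehat g(z)=0$, and it suffices to show $g=0$.

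If $\sigma=T$, then $\widehat g$ is a constant vector, which is zero by Lemma \ref{uniq}(i). If $\alpha$ is irrational and $z$ is regular, then $C_2(\cdot)\widehat g(z)$ vanishes on $z^\alpha\mathbb{G}$ by Lemma \ref{branch}. This set accumulates in $\Omega$, so $\widehat g(z)=0$.
\end{proof}

The last step for irrational $\alpha$ is an abstract version of the argument in \cite{Ja}. We turn to rational orders, where every relation in \eqref{powers} is used.

\begin{theorem}[Each impulse adds $q$ blocks]\label{rank}
Assume \textup{(H1)}. Let $\alpha=p/q$ in lowest terms, $m\ge0$, $\tau_m<\sigma<T$ and $\nu=(m+1)q$.
\begin{itemize}
\item[(i)] The system \eqref{linsys} is $((0,T),\sigma)$-controllable if and only if $\K_1^\nu$ is dense in $\X$.
\item[(ii)] It is $((0,\sigma),\sigma)$-controllable if and only if $\K_2^\nu$ is dense in $\X$.
\end{itemize}
In each case, if the density condition fails, then the range of $L_\OO$ is annihilated by a nonzero functional that depends only on the segment $x|_{[\sigma,T]}$.
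\end{theorem}
\begin{proof}
Let $(\OO,j_0)=((0,T),1)$ in case (i), and $(\OO,j_0)=((0,\sigma),2)$ in case (ii).

\smallskip\noindent\textbf{Step (1):} \emph{Sufficiency.}
Suppose that $\K_{j_0}^\nu$ is dense and $\ell\circ L_\OO=0$. On $(0,c_1)$ we have $y_m=Q*g$. By Lemma \ref{dual} and analyticity, $\B^*Q*g=0$ on $(d_0,\infty)$, and in case (i) on all of $(0,\infty)$. Hence $C_1(z^\alpha)\widehat g(z)$ extends to an entire function, which is zero in case (i).

Fix a regular $z$, and put $x^*=\widehat g(z)$ and $w_l=e^{2\pi\ii l/q}z^\alpha$ for $0\le l<q$. Lemma \ref{branch}, applied to the preceding statement and to \eqref{powers}, shows that
\begin{equation}\label{rel}
C_j(w_l)x^*=0\quad(2\le j\le m+1,\ 0\le l<q),\qquad C_1(w_0)x^*=\dots=C_1(w_{q-1})x^*,
\end{equation}
and that the common value is zero in case (i). Consider the rational functions
\[
r_n(a)=\frac{(1-a)^{\nu-n}}{\prod_{l=0}^{q-1}(w_l-a)^{m+1}},\qquad j_0\le n\le\nu .
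\]
Each is a linear combination of the $(w_l-a)^{-j}$ with $1\le j\le m+1$. If $n\ge2$, then $r_n(a)=O(a^{-2})$ at infinity, so the coefficients of the terms with $j=1$ add up to zero. In both cases, \eqref{rel} implies that $x^*$ annihilates $r_n(\A)\B\UU$ for $j_0\le n\le\nu$. Now
\[
r_n(\A)=VR(1)^n,\qquad V=\prod_{l=0}^{q-1}\big[(\mathrm{I}-\A)R(w_l)\big]^{m+1},
\]
and $V$ has the bounded inverse $\prod_l[(w_l\mathrm{I}-\A)R(1)]^{m+1}$. Thus $V^*x^*$ annihilates $\K_{j_0}^\nu$, so $x^*=0$. It follows that $g=0$. If $m\geq1$, Lemmas \ref{uniq}(ii) and \ref{prop} show that the $\xi_i$ vanish too. Hence $\ell=0$.

\smallskip\noindent\textbf{Step (2):} \emph{A factorization.}
For the converse, let $x^*\ne0$ annihilate $\K_{j_0}^\nu$, and put
\[
\mathsf{e}_l=(\A^*)^l(R(1)^*)^\nu x^*,\qquad 0\le l\le\nu.
\]
Then $\mathsf{e}_0\ne0$, because $R(1)^*$ is injective. Each $\mathsf{e}_l$ is a combination of the $(R(1)^*)^nx^*$ with $\nu-l\le n\le\nu$. Therefore
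\begin{equation}\label{Be}
\B^*\mathsf{e}_l=0,\qquad 0\le l\le\nu-j_0.
\end{equation}
Let $\mathcal{P}^r$ be the space of polynomials $v(s,a)=\sum_l\gamma_l(s)a^l$ in an indeterminate $a$ whose coefficients belong to $\mathrm{C}^r(\mathbb{R})$, vanish for $s\le0$, and grow at most polynomially together with their derivatives up to order $r$. Degrees always refer to $a$. If $\deg v\le\nu$, write $[v](s)=\sum_l\gamma_l(s)\mathsf{e}_l$. Define
\[
\mathcal{D}=\partial_s^p-a^q,\qquad \mathcal{E}=\sum_{l=0}^{q-1}a^l\,I_0^{\alpha(l+1)}\partial_s^p .
\]
These operators map $\mathcal{P}^r$ into $\mathcal{P}^{r-p}$ and commute on $\mathcal{P}^{2p}$. They raise the degree by at most $q$ and $q-1$, respectively. With $w=z^\alpha$, their Laplace symbols are $w^q-a^q$ and $(w^q-a^q)/(w-a)$. This is the familiar reduction of a rational order to an integer one, used for order $\frac12$ in \cite{XCY}. Since $\A^*\mathsf{e}_l=\mathsf{e}_{l+1}$, comparison of Laplace transforms gives
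\begin{equation}\label{fact}
Q*[\mathcal{D}v]=[\mathcal{E}v]\qquad\text{if }v\in\mathcal{P}^p\text{ and }\deg v\le\nu-q .
\end{equation}

\smallskip\noindent\textbf{Step (3):} \emph{The adjoint state.}
For a scalar function $\phi\in\Theta_0:=\mathrm{C}_c^\infty(0,d_0)$, take $\xi_1=\dots=\xi_m=0$ and let $g$ have density $[\mathcal{D}^{m+1}\phi]$. We construct subspaces $\Theta_0\supset\Theta_1\supset\dots\supset\Theta_m$ of finite codimension, and linear maps $\Theta_i\ni\phi\mapsto v_i\in\mathcal{P}^{(m-i)p}$, such that
\begin{equation}\label{ind}
y_i=[\mathcal{D}^{m-i}v_i],\qquad v_i=(-1)^i\phi\,a^{(i+1)q-1}+\text{terms of lower degree}.
\end{equation}
For $i=0$ take $v_0=\mathcal{E}\phi$, and use \eqref{fact} together with $I_0^p\partial_s^p\phi=\phi$.

Suppose that $v_{i-1}$ has been constructed, and let $r=(m-i+1)p$. We first require the coefficients of $v_{i-1}$ to vanish at $c_i$ together with their derivatives up to order $r$. Then
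\[
\tilde v:=\chi_{(0,c_i)}v_{i-1}\in\mathcal{P}^r,\qquad \varphi_i=[\mathcal{D}^{m-i+1}\tilde v].
\]
On $(c_i,\infty)$ the function $\kappa*\tilde v$ is smooth, and $\kappa*\partial_s^n\tilde v=\partial_s^n(\kappa*\tilde v)$ for $n\le r$. We next require the coefficients of $\kappa*\tilde v$ to vanish at $d_i$ together with their derivatives up to order $r$. Then
\[
b:=\chi_{(d_i,\infty)}(\kappa*\tilde v)\in\mathcal{P}^r,\qquad N_i=[\mathcal{D}^{m-i+1}b].
\]
These requirements are finitely many scalar linear conditions on $\phi$, and they define $\Theta_i$. Since $\deg b\le iq-1$, we have $\deg\mathcal{D}^{m-i}b\le\nu-q$. By \eqref{adj} and \eqref{fact},
\[
y_i=[\mathcal{D}^{m-i}v_i],\qquad v_i:=\mathcal{D}\tilde v+\mathcal{E}b .
\]
Here $\deg\mathcal{E}b\le(i+1)q-2$. The term of degree $(i+1)q-1$ therefore comes from $-a^q\tilde v$, and its coefficient is $(-1)^i\phi$. This proves \eqref{ind}.

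\smallskip\noindent\textbf{Step (4):} \emph{Necessity.}
Since $d_0>0$, the space $\Theta_0$ is infinite dimensional, and we can choose $0\ne\phi\in\Theta_m$. By \eqref{Be} and \eqref{ind},
\[
\B^*y_m=(-1)^m\phi\,\B^*\mathsf{e}_{\nu-1}.
\]
This vanishes on $(d_0,T)$, and it vanishes everywhere if $j_0=1$. By Lemma \ref{dual}, $\ell\circ L_\OO=0$. On the other hand, $\widehat g(z)$ is the product of $\widehat\phi(z)$ and a polynomial in $z$ with leading coefficient $\mathsf{e}_0\ne0$. Thus $\ell\ne0$, and $\ell$ depends only on the segment.
\end{proof}

If $\B$ has finite rank and $\X$ is infinite dimensional, no $\K_1^\nu$ is dense. Nevertheless, under (H0), enough impulses bring each individual target within reach.

\begin{theorem}\label{many}
Assume \textup{(H0)} and \textup{(H1)}. Fix $0<\sigma<T$, $\zeta\in\mathrm{C}([\sigma,T];\X)$ and $\varepsilon>0$. There is $m_0\geq1$ with the following property. For every choice of $m\ge m_0$ impulse intervals with $\tau_m<\sigma$, and every nonempty open interval $\OO\subset(0,t_1)$, some $u\in\mathrm{L}^2(\OO;\UU)$ gives a solution of \eqref{linsys} with $\sup_{[\sigma,T]}\|x-\zeta\|<\varepsilon$.
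\end{theorem}
\begin{proof}
Let $Z_m$ be the span of the functions $(P_j*\B v)|_{[\sigma,T]}$, where $2\le j\le m+1$ and $v\in\mathrm{L}^2(J;\UU)$. It does not depend on the impulse times or on $\OO$. By Fubini's theorem, $g$ annihilates $Z_m$ exactly when $\B^*Q_j*g=0$ on $(0,T)$ for these $j$. By analyticity on $(d_0,\infty)$, this is equivalent to \eqref{powers}. Lemmas \ref{dual} and \ref{prop} and the Hahn--Banach theorem therefore give
\[
\{0\}\times Z_m\subset\overline{\operatorname{Ran}L_\OO}.
\]
It remains to show that the increasing union of the $Z_m$ is dense. If $g$ annihilates every $Z_m$, then for each $z>0$ all Taylor coefficients of $C_2(\cdot)\widehat g(z)$ at $z^\alpha$ vanish. By Lemma \ref{uniq}(i), $\widehat g(z)=0$. Hence $g=0$.
\end{proof}

The function $P_j*\B v$ is the output of $j$ copies of the system connected in series. In this sense each impulse acts as one more copy of the system.

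\section{Approximate Controllability of the Semilinear Impulsive System}\label{semi}

The pre-impulse states are part of the target, so the impulses $h_k$ act on the target space only by a homeomorphism. This is why they need no growth or compactness condition. The bounded term $f$ is then treated by a Schauder argument of the classical type, cf. \cite{Na,Se}.

\begin{theorem}\label{equiv}
Assume \textup{(H1)--(H3)}. Let $\OO\subset(0,T)$ be a nonempty open interval and $\sigma\in(\tau_m,T]$. Then \eqref{sys} is $(\OO,\sigma)$-controllable if and only if \eqref{linsys} is.
\end{theorem}
\begin{proof}
\textbf{Step (1):} \emph{Removing the impulses.}
For $y\in\Y_\sigma$ with first components $\zeta_1,\dots,\zeta_m\in\X$, put
\[
H(y)=S\big(\psi(0),0,(h_k(\cdot,\zeta_k))_{k=1}^m\big),\qquad \Psi(y)=y-\Lambda_\sigma H(y).
\]
By (H3) and the compactness of $[t_k,\tau_k]$, the map $\zeta\mapsto h_k(\cdot,\zeta)$ is continuous into $\mathrm{C}([t_k,\tau_k];\X)$. So $H$ and $\Psi$ are continuous. The value $H(y)(t_k)$ depends only on $\zeta_1,\dots,\zeta_{k-1}$, and $H(y)$ does not depend on the last component of $y$. Hence $\Psi$ can be inverted one component at a time, and it is a homeomorphism of $\Y_\sigma$.

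By linearity of $S$, a function $x\in\mathrm{E}$ is a mild solution with control $u$ if and only if
\begin{equation}\label{fp}
x=S_0\B u+S_0\mathcal{F}(x)+H(\Lambda_\sigma x).
\end{equation}
For $v\in\mathrm{PC}(J;\X)$ with $v(0)=0$, let $\Xi(v)=v+H(\Psi^{-1}\Lambda_\sigma v)\in\mathrm{E}$. The map $\Xi$ is continuous, and the definition of $\Psi$ gives
\begin{equation}\label{Xi}
\Lambda_\sigma\Xi(v)=\Psi^{-1}\Lambda_\sigma v,\qquad \Xi(v)=v+H(\Lambda_\sigma\Xi(v)).
\end{equation}
Let $\mathfrak{R}$ be the set of all $\Lambda_\sigma x$, where $x$ is a mild solution with $u\in\mathrm{L}^2(\OO;\UU)$. It is dense if and only if $\Psi(\mathfrak{R})$ is dense.

\smallskip\noindent\textbf{Step (2):} \emph{Necessity.}
By \eqref{fp},
\begin{equation}\label{out}
\Psi(\Lambda_\sigma x)=L_\OO u+\Lambda_\sigma S_0\mathcal{F}(x).
\end{equation}
If $\ell\ne0$ annihilates the range of $L_\OO$, then $\ell$ is bounded on $\Psi(\mathfrak{R})$ by (H2). So $\Psi(\mathfrak{R})$ is not dense.

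\smallskip\noindent\textbf{Step (3):} \emph{Sufficiency.}
Suppose that $L_\OO$ has dense range, and fix $y\in\Y_\sigma$ and $\varepsilon>0$. The closed convex hull $K$ of $S_0\mathcal{F}(\mathrm{E})$ is compact by (H2) and Lemma \ref{sol}, and its elements vanish at $0$. The sets
\[
\{v\in K:\|L_\OO u+\Lambda_\sigma v-y\|<\varepsilon\},\qquad u\in\mathrm{L}^2(\OO;\UU),
\]
form an open cover of $K$. Take a finite subcover, given by $u_1,\dots,u_n$, and a subordinate partition of unity $\lambda_1,\dots,\lambda_n$. Then $u(v)=\sum_l\lambda_l(v)u_l$ is continuous in $v$, and by convexity
\begin{equation}\label{sel}
\|L_\OO u(v)+\Lambda_\sigma v-y\|<\varepsilon,\qquad v\in K.
\end{equation}
The continuous map $v\mapsto S_0\mathcal{F}\big(\Xi(v+S_0\B u(v))\big)$ sends $K$ into $K$. By Schauder's theorem it has a fixed point $v$. Put $x=\Xi(v+S_0\B u(v))$. Then $v=S_0\mathcal{F}(x)$, and \eqref{Xi} shows that $x$ satisfies \eqref{fp} with the control $u(v)$. By \eqref{out} and \eqref{sel}, $\|\Psi(\Lambda_\sigma x)-y\|<\varepsilon$.
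\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
Let $\frac12<\alpha<1$ and assume \textup{(H1)--(H3)}.
\begin{itemize}
\item[(a)] Let $m\ge1$, and let $\OO\subset(0,t_1)$ be a nonempty open interval. Then \eqref{sys} is $(\OO,T)$-controllable if and only if \textup{(H0)} holds. For irrational $\alpha$, the same is true of $(\OO,\sigma)$-controllability for each $\sigma\in(\tau_m,T]$.
\item[(b)] Let $\alpha=p/q$ in lowest terms, $m\ge0$ and $\tau_m<\sigma<T$. Then \eqref{sys} is $((0,T),\sigma)$-controllable if and only if \eqref{crit} holds. It is $((0,\sigma),\sigma)$-controllable if and only if $\K_2^{(m+1)q}$ is dense in $\X$.
\item[(c)] If the $h_k$ are bounded, the conditions in \textup{(b)} are also necessary for the density of the reachable segments $x|_{[\sigma,T]}$ alone.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Theorems \ref{window}, \ref{rank} and \ref{equiv}. For (c), suppose that the density condition fails, and let $\ell$ be the functional given by the last assertion of Theorem \ref{rank}. Now $H$ has bounded range, so \eqref{fp} shows that $\ell$ is bounded on the reachable segments. Hence they are not dense.
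\end{proof}

\begin{cor}
Let $\X=\mathbb{R}^n$ and $\UU=\mathbb{R}^r$, let $e^{t\A}$ be bounded for $t\ge0$, and assume \textup{(H2)--(H3)}. If $\alpha=p/q\in(\frac12,1)$ in lowest terms and $\tau_m<\sigma<T$, then \eqref{sys} is $((0,T),\sigma)$-controllable if and only if
\[
\operatorname{rank}[\B,\A\B,\dots,\A^{(m+1)q-1}\B]=n.
\]
For $((0,\sigma),\sigma)$-controllability, the last block is omitted.
\end{cor}
\begin{proof}
For a bounded generator, $\K_{j_0}^\nu=R(1)^\nu\sum_{l=0}^{\nu-j_0}\A^l\B\UU$, and $R(1)$ is invertible.
\end{proof}

\begin{rem}
The results are qualitative. The criteria do not depend on the lengths of the impulses, but we give no bound on the size of the controls. For rational $\alpha$ and controls confined to $(0,t_1)$, we prove Theorems \ref{main}(a) and \ref{many}, but not an exact criterion for segments.
\end{rem}

\section{Application}\label{app}

\begin{Ex}
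Consider a cascade of $n$ fractional heat equations in which only the first component is controlled:
\begin{equation}\label{casc}
\left\{\begin{aligned}
{}^C\mathrm{D}^\alpha_{0,t}x^1&=\partial_\xi^2x^1+u+\mathcal{F}(x)^1,\\
{}^C\mathrm{D}^\alpha_{0,t}x^l&=\partial_\xi^2x^l+x^{l-1}+\mathcal{F}(x)^l,\qquad 2\le l\le n,
\end{aligned}\right.
\end{equation}
for $t\in\bigcup_kJ_k$ and $\xi\in(0,\pi)$, with Dirichlet boundary conditions. The initial history $\psi$ is bounded and continuous, and the impulses $h_k$ are arbitrary continuous maps. For instance, $h_k(t,x)=0$ erases the state and $h_k(t,x)=x$ freezes it. We take $\X=\mathrm{L}^2(0,\pi)^n$, $\UU=\mathrm{L}^2(0,\pi)$ and
\[
\mathcal{F}(x)(t)=f_0\Big(W_x\big(t-\varrho(\|x(t)\|)\big)\Big),\qquad W_x(r)=\int_{-\infty}^0e^{\theta}x(r+\theta)\dd\theta,
\]
where $f_0:\X\to\X$ is bounded and continuous, and $\varrho:[0,\infty)\to[0,\infty)$ is continuous.
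\end{Ex}

\noindent\textbf{Step 1:} \emph{The assumptions.}
Let $\mathrm{N}$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. Then $\A=\partial_\xi^2+\mathrm{N}$ and $\B u=(u,0,\dots,0)$. The semigroup $e^{t\partial_\xi^2}e^{t\mathrm{N}}$ is compact, and its norm is at most $e^{-t}\|e^{t\mathrm{N}}\|$, which is bounded. This is (H1). Each $W_x$ is continuous, and $\sup_r\|W_x(r)-W_y(r)\|\le\|x-y\|_{\mathrm{PC}}$ for $x,y\in\mathrm{E}$. So (H2) follows by dominated convergence.

\smallskip\noindent\textbf{Step 2:} \emph{The number of impulses.}
On $\X_k=\mathbb{R}^n\sin k\xi$, the generator acts as $-k^2+\mathrm{N}$. The orthogonal projection onto $\X_k$ commutes with $R(1)$ and preserves $\B\UU$. It therefore maps $\K_1^\nu$ onto $\K_1^\nu\cap\X_k$, which has dimension $\min\{n,\nu\}$. Thus $\K_1^\nu$ is dense if and only if $\nu\ge n$. By Theorem \ref{main}, for $\alpha=p/q\in(\frac12,1)$ in lowest terms and $\tau_m<\sigma<T$,
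\[
\eqref{casc}\text{ is }((0,T),\sigma)\text{-controllable}\quad\Longleftrightarrow\quad m\ge\lceil n/q\rceil-1 .
\]
For example, let $\alpha=\frac23$ and $n=6$. Without impulses, the reachable terminal segments are not dense. They become dense if the whole state is held at zero on a single interval $(t_1,\tau_1]$ with $0<t_1<\tau_1<\sigma$, however short it is.

\begin{Ex}
As in \cite[Section 5]{AMD}, let $\A$ be the Dirichlet Laplacian on $\X=\mathrm{L}^r(0,\pi)$, $2\le r<\infty$, and let
\[
(\B u)(\xi)=\int_0^\pi(1+\xi^2+\zeta^2)u(\zeta)\dd\zeta,\qquad u\in\UU=\mathrm{L}^2(0,\pi).
\]
The range of $\B$ is spanned by $1$ and $\xi^2$, so $\B^*$ is not injective. Nevertheless (H0) holds. Indeed, if $\B^*P(\cdot)^*x^*=0$ on $(0,T)$, then $\langle R(w)\xi^2,x^*\rangle\equiv0$. Taking the residue at $w=-k^2$ and using
\[
\int_0^\pi\xi^2\sin k\xi\dd\xi=\frac{(-1)^{k+1}\pi^2}{k}-\frac{2(1-(-1)^k)}{k^3}\ne0,
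\]
we find that all sine coefficients of $x^*$ vanish.

Under (H2)--(H3) and for $m\ge1$, Theorem \ref{main}(a) now shows that controls in any subinterval of $(0,t_1)$ approximately steer $(x(t_1),\dots,x(t_m),x(T))$. For rational $\alpha$ and $\sigma<T$, no finite number of impulses gives $((0,T),\sigma)$-controllability, since $\dim\K_1^\nu\le2\nu$. Still, by Theorem \ref{many}, the linear system \eqref{linsys} follows any given terminal segment to any given accuracy, provided that its state is erased often enough beforehand.
\end{Ex}

\end{document}
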